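# Model Averaging for Varying-Coefficient Models with Response Missing at Random: Minimax Regret Bounds under an Inexact Selection Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how closely the best average of given candidates can be approached in a varying-coefficient model with response missing at random. The coefficients are $s$-Hölder functions of a $d$-dimensional index, and working models for the selection probability and the covariate second moments have uniform error $n^{-a}$. A cross-validation criterion based on multi-level imputation is proposed. Under boundedness conditions, and for a candidate span whose dimension has order $n^b$ with $b\le d/(2s+d)$, its regret attains an explicit minimax rate. This holds for every fixed number $p$ of covariates if $a\ge0.03$, and for every sufficiently large fixed $p$ if $a>0$ is arbitrary. We also determine the minimax rate for $p=1$ and $s\le1$. For small $s$ and $a$ it is polynomially faster, so the minimax exponent can depend on $p$.

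## Keywords

Response Missing at Random, Model Averaging, Misspecified Selection Probability, Minimax Regret, Varying-Coefficient Model

## 1. Introduction

Model selection keeps one candidate model, whereas model averaging combines all of them with data-driven weights. The usual justification of a weight rule is that its loss approaches the loss of the best weights. For example, Hansen (2007) [1] and Hansen and Racine (2012) [2] proved this for the Mallows and jackknife criteria, and Xia (2021) [3] treated varying-coefficient models fitted by B-splines. The expected difference between the two losses is called the regret. For complete data, Tsybakov (2003) [4] determined the optimal rates of aggregation. In particular, a span of dimension $m$ costs $m/n$.

With response missing at random (MAR), the criterion usually involves the selection probability. Wei *et al.* (2021) [5] and Wei and Wang (2021) [6] used inverse probability weighting in linear models. Li and Wang (2024) [7] proved the asymptotic optimality of a jackknife criterion for varying-coefficient models under a correct parametric selection model, and left robustness to its misspecification open. Liang and Wang (2023) [8] allowed the true selection probability to be a function of the assumed one. For the related problem of covariate shift, Zhang *et al.* (2026) [9] required the uniform error of the importance weights to be negligible relative to the oracle risk. These papers give sufficient conditions for particular criteria. They do not determine how much an inexact selection model must cost.

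In this paper, we study that cost when the working selection probability has uniform relative error $\tau=n^{-a}$. Existing techniques give three benchmarks for the additional regret.

- Inverse probability weighting shifts the mean of the pseudo-response by order $\tau$, which costs $\tau^2$.
- The augmentation of Robins *et al.* (1994) [10], with a rate-optimal regression fit, gives $\tau^2n^{-2s/(2s+d)}$. Balakrishnan *et al.* (2023) [11] and Jin and Syrgkanis (2024) [12] showed that such product bounds are optimal in functional estimation when only the errors of the two fits are known.
- Undersmoothing the regression fit, as in Newey and Robins (2018) [13] and Wang (2023) [14], gives $\tau^2n^{-2s/d}$ with about $n$ basis functions.

We obtain the following results for bounded candidates fitted on separate data, assuming that the covariate second moments are also known to accuracy $\tau$. Firstly, we construct a criterion that improves on all three benchmarks by a power of $n$ whenever the last one has larger order than $m/n$. Secondly, we prove matching lower bounds, with no logarithmic gap, for every $p$ if $a\ge0.03$ and for all sufficiently large fixed $p$ otherwise. Finally, we find the minimax rate for $p=1$ and $s\le1$, and show that it can be polynomially faster. Thus a fixed number of covariates that enter linearly can change the exponent. The same rates hold for estimating the mean response. To our knowledge, these rates and their dependence on $p$ are new.

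Several ingredients come from earlier work. When expanded, our imputation resembles the truncated higher-order influence functions of Robins *et al.* (2008) [15]. Differencing nearby responses, telescoping over partitions and replacing reciprocals by polynomials are known devices in functional estimation, including work on rough designs. The lower bounds use mixtures over small cells, as in Robins *et al.* (2009) [16]. Building such mixtures from interpolation formulas with a controlled product representation is an idea used by Aronow and Lopatto (2026) [17] for variance estimation. The main new constructions are the multi-scale kernels in Lemmas 5 and 6.

Section 2 gives the framework and Section 3 the weight criterion. Section 4 states the conditions and results, Section 5 proves them, and Section 6 concludes.

## 2. Model Framework and Model Averaging Estimation Method

We consider independent and identically distributed observations from the model

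$$Y_i=\mu(Z_i)+\varepsilon_i,\qquad \mu(Z_i)=X_i^\top\beta(U_i),\qquad i=1,\dots,n,\tag{1}$$

where $Z_i=(X_i,U_i)\in\mathbb R^p\times[0,1]^d$ and $E(\varepsilon_i\mid Z_i)=0$. The errors may be heteroscedastic. The dimensions $p$ and $d$ are fixed, and $d=1$ is the model of [7]. We observe $(Z_i,\delta_i,\delta_iY_i)$, where

$$P(\delta_i=1\mid Y_i,Z_i)=\pi(Z_i).\tag{2}$$

Let $f_U$ be the density of $U$, and put $\Gamma(u)=f_U(u)E(XX^\top\mid U=u)$. Working versions $\pi_0$ and $\Gamma_0$ of $\pi$ and $\Gamma$ are given, and we write $W_i=\delta_i/\pi_0(Z_i)$.

Let $f_1,\dots,f_{M_n}$ be candidate estimates of $\mu$, for example the B-spline fits of all $2^p$ sub-models. The candidates and working models are treated as fixed, as they are after conditioning on a separate training sample. For $\omega$ in the simplex $\mathcal H_n=\{\omega\in[0,1]^{M_n}:\sum_j\omega_j=1\}$, the model average estimator and its loss are

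$$f_\omega=\sum_{j=1}^{M_n}\omega_jf_j,\qquad L(\omega)=\|f_\omega-\mu\|^2.\tag{3}$$

Here $\|g\|^2=Eg(Z)^2$ for a new $Z$, and $\langle\cdot,\cdot\rangle$ is the associated inner product. This is the framework of [4]. It differs from [7], where the loss is in-sample and one sample supplies both candidates and weights.

## 3. Weight Selection

Let $s>0$ be the smoothness of $\beta$, and put $\gamma=2s/d$. Let $\tau=n^{-a}$, $a>0$, be the accuracy of the working models. Let $m\asymp n^b$ bound the dimension of the span of the candidates, where $0\le b\le1/(1+\gamma)$. Define

$$y_k(r)=\max\Big\{0,\ \frac{r-2ka}{\gamma}-1\Big\},\qquad k\ge1,$$

and let $r_\infty$ and $r_1$ be the unique solutions of

$$r_\infty+\sum_{k\ge1}y_k(r_\infty)=1-b,\qquad r_1+\max_{k\ge1}\{ky_k(r_1)+y_{k+1}(r_1)\}=1-b.\tag{4}$$

Both left sides are maxima of increasing affine functions, and solving gives

$$r_\infty=\min_{K\ge0}\frac{\gamma(K+1-b)+aK(K+1)}{\gamma+K},\tag{5}$$

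$$r_1=\min\Big\{1-b,\ \min_{K\ge1}\frac{\gamma(K+1-b)+2a(K^2-K+1)}{\gamma+K}\Big\},\tag{6}$$

where $K$ ranges over integers.

Put $D=\lceil1/a\rceil$ and take disjoint folds $I_0,\dots,I_D$ of size $n_0=\lfloor n/(D+1)\rfloor$. Given $r\in\{r_\infty,r_1\}$, write $\rho=n^{-r/2}$ and $y_k=y_k(r)$. Let $J_k$ be the smallest power of $2^d$ that is at least $n^{1+y_k}$. Then

$$J_1\ge\dots\ge J_D\asymp n,\qquad \tau^kJ_k^{-s/d}\le\rho,\qquad \tau^D\le n^{-1}.\tag{7}$$

Divide $[0,1]^d$ into $J_k$ equal cubes. Let $\Pi_k$ be the orthogonal projection, under Lebesgue measure, onto the functions that are polynomials of degree at most $\lceil s\rceil-1$ on each cube. It acts componentwise on vectors, and its kernel is denoted by $\kappa_k$.

Take $r=r_\infty$. Starting from $\hat\beta_{D+1}=0$, compute for $k=D,\dots,1$

$$\hat\beta_k(u)=\hat\beta_{k+1}(u)+\frac1{n_0}\sum_{i\in I_k}\kappa_k(u,U_i)\Gamma_0(U_i)^{-1}X_iW_i\{Y_i-X_i^\top\hat\beta_{k+1}(U_i)\},\tag{8}$$

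and set $\hat\beta=\hat\beta_1$. The pseudo-responses and the weights are

$$\tilde Y_i=W_iY_i+(1-W_i)X_i^\top\hat\beta(U_i),\qquad \hat\omega\in\arg\min_{\omega\in\mathcal H_n}\sum_{i\in I_0}\{\tilde Y_i-f_\omega(Z_i)\}^2.\tag{9}$$

The number of cubes may far exceed $n$, so $\hat\beta$ need not be consistent. Its role is to have a very small bias, while its variance is averaged out in (9).

For $p=1$ and $s\le1$ we also use a second imputation, with $r=r_1$. Define, for any $p$,

$$T(u)=\Gamma_0(u)^{-1}f_U(u)E(WXX^\top\mid U=u).$$

For $p=1$, put $T_k=\Pi_kT$, $R_k=\Pi_k(T\beta)$, $A_k=1-T_k$, and

$$\tilde\beta=R_D\sum_{j=0}^{D-1}A_D^j+\sum_{k=1}^{D-1}(R_kT_{k+1}-R_{k+1}T_k)\sum_{\substack{i,j\ge0\\ i+j<k}}A_k^iA_{k+1}^j.\tag{10}$$

On any fold, $T_k(u)$ and $R_k(u)$ are estimated without bias by the averages of

$$\kappa_k(u,U_i)\Gamma_0(U_i)^{-1}W_iX_i^2\quad\text{and}\quad\kappa_k(u,U_i)\Gamma_0(U_i)^{-1}W_iX_iY_i.$$

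Each monomial in (10) has at most $D$ factors. Estimating its $l$th factor on $I_l$ gives an unbiased estimator $\hat\beta$ of $\tilde\beta$. Using this estimator in (9) defines the weights $\hat\omega^{(1)}$.

## 4. Minimax Optimality

We first give the conditions, in which $B\ge2$ is a fixed constant. The $s$-Hölder norm of a function is the maximum of the sup norms of its derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of that order.

(C1) $|X|^2\le Bp$, and the eigenvalues of $\Gamma(u)$ lie in $[1/B,B]$ for all $u$.

(C2) Each component of $\beta$ has $s$-Hölder norm at most $B$, and $E(\varepsilon^2\mid Z)\le B$.

(C3) $\pi_0\ge1/B$ and $|\pi/\pi_0-1|\le\tau$ everywhere.

(C4) For all $u$, $\Gamma_0(u)$ is symmetric with eigenvalues in $[1/B,B]$, and $\|\Gamma_0(u)-\Gamma(u)\|_{\rm op}\le\tau$.

(C5) $|f_j|\le B$ for all $j$, and the span of the candidates has dimension at most $m$.

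**Remark 1** Condition (C3) imposes neither a parametric form nor smoothness on $\pi$. It covers a locally misspecified parametric model and any nonparametric fit with this uniform error. Condition (C4) concerns only the fully observed covariates, and it holds trivially if their law is known.

**Remark 2** One may take $m=M_n$, and the $2^p$ sub-models correspond to $b=0$. At the endpoint $b=1/(1+\gamma)$, $m/n$ reaches the usual rate for estimating $\mu$ itself.

Define the minimax regret

$$\mathcal R_n(p)=\inf_{\check\omega}\sup E\Big\{L(\check\omega)-\min_{\omega\in\mathcal H_n}L(\omega)\Big\}.$$

The infimum is over all rules based on the data, the candidates and the working models. The supremum is over all distributions, candidates and working models satisfying (C1)-(C5). All bounds below hold for sufficiently large $n$, with positive constants $c$ and $C$ that do not depend on $n$.

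**Theorem 1** Suppose that (C1)-(C5) hold.

(i) For every $p$, the regret of $\hat\omega$ is at most $Cn^{-r_\infty}$.

(ii) If $p=1$ and $s\le1$, the regret of $\hat\omega^{(1)}$ is at most $Cn^{-r_1}$.

**Theorem 2** (i) For every $p$, $\mathcal R_n(p)\ge cn^{-r_1}$.

(ii) There is a finite $p_0=p_0(s,d,a,b)$ such that $\mathcal R_n(p)\ge cn^{-r_\infty}$ for every fixed $p\ge p_0$.

Both bounds hold already for one known covariate law, $\pi_0=1/2$ and a binary response.

**Corollary 1** (i) For every $p$, $\mathcal R_n(p)\asymp m/n$ if and only if $\gamma+2a\ge1-b$.

(ii) If $6a(1+\gamma)\ge\gamma(1-b-\gamma)$, and in particular if $a\ge0.03$, then $\mathcal R_n(p)\asymp n^{-r_\infty}$ for every $p$.

(iii) Otherwise $r_\infty<r_1$. We have $\mathcal R_n(p)\asymp n^{-r_\infty}$ for $p\ge p_0$, whereas $\mathcal R_n(1)\asymp n^{-r_1}$ if $s\le1$.

For example, let $d=1$, $s=1/4$, $a=0.01$ and $b=0$. The three benchmarks of Section 1 have exponents $0.02$, about $0.353$, and $0.52$. The minimax exponent is $3/5$ for large $p$ and $107/175\approx0.611$ for $p=1$.

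The dependence on $p$ has a simple source. When $p=1$, two nearby observations admit a contrast that cancels a locally constant coefficient, and (10) exploits this. Among $p$ or fewer observations with linearly independent covariates, no such contrast exists.

**Corollary 2** With $b=0$, the rate bounds of Theorems 1 and 2 also hold for the minimax mean squared error of estimating $E(Y)$ under (C1)-(C4).

The last result treats misspecification that does not vanish. With $\pi_0=1$, it covers every selection probability bounded away from zero. Its upper bound is a standard undersmoothing argument.

**Theorem 3** Let $\tau\in(0,1)$ be fixed and omit (C4). For every $p$ and every $t>\min(1-b,\gamma)$,

$$c_tn^{-t}\le\mathcal R_n(p)\le C\{m/n+(\log n/n)^{\gamma}\}.$$

## 5. Theorem Proof

The constants $c$ and $C$ may change from line to line, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm on $[0,1]^d$. The kernel $\kappa_k(u,u')$ vanishes unless $u$ and $u'$ share a cube, and $|\kappa_k|\le CJ_k$. Hence $\Pi_k$ is bounded in sup norm, and Taylor's formula gives $\|\beta-\Pi_k\beta\|_\infty\le CJ_k^{-s/d}$.

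We give three lemmas for the upper bounds and three for the lower bounds.

**Lemma 1** Assume (C1)-(C3) and (C5), and let $|I_0|=n_0\asymp n$. Suppose that $\hat\beta$ is independent of the observations in $I_0$ and that, for some $V\ge1$ and all square integrable $e$,

$$\|E\hat\beta-\beta\|_\infty\le\Delta,\qquad \sup_uE|\hat\beta(u)|^2\le V,\qquad \operatorname{Var}\int e^\top\hat\beta\le\frac Vn\|e\|_2^2.\tag{11}$$

Then the weights (9) have regret at most $C(\tau^2\Delta^2+mV/n)$.

**Proof of Lemma 1.** Let $f^*$ be the best average, $g=f_{\hat\omega}-f^*$, and $\mathcal E=L(\hat\omega)-\min L$. Convexity gives $\mathcal E\ge\|g\|^2$. Let $P_0$ denote averaging over $I_0$ and $P$ expectation over a new $Z$. Define the linear form

$$\mathcal N(h)=P_0\{h(\tilde Y-f^*)\}-\langle h,\mu-f^*\rangle.$$

By (9), $\mathcal E\le(P-P_0)g^2+2\mathcal N(g)$. Let $\{h_l\}$ be an orthonormal basis of the span of the candidates. Since $\mathcal E\le2\mathcal E-\|g\|^2$,

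$$\mathcal E\le2\sup_h\{(P-P_0)h^2-\tfrac14\|h\|^2\}+8\sum_l\mathcal N(h_l)^2,\tag{12}$$

where $h$ ranges over the functions $f_\omega-f^*$, which are bounded by $2B$.

We use the contraction inequality of Meir and Zhang (2003) [18]. For independent random signs $\varsigma_i$, an $H$-Lipschitz function $\phi$ and any offset $q$, it states that

$$E\sup_h\Big\{q(h)+\sum_i\varsigma_i\phi(h(Z_i))\Big\}\le E\sup_h\Big\{q(h)+H\sum_i\varsigma_ih(Z_i)\Big\}.$$

After symmetrization, the expected supremum in (12) is therefore at most

$$2E\sup_h\Big\{\frac{4B}{n_0}\sum_{i\in I_0}\varsigma_ih(Z_i)-\frac18\|h\|^2\Big\}\le\frac{64B^2m}{n_0}.$$

Next, by (2),

$$E\{\mathcal N(h)\mid\hat\beta\}=\langle h,(1-\pi/\pi_0)X^\top(\hat\beta-\beta)\rangle=\int e_h^\top(\hat\beta-\beta),$$

where $\|e_h\|_2\le\sqrt B\,\tau\|h\|$. Bessel's inequality gives $\sum_l\{E\mathcal N(h_l)\}^2\le B\tau^2\Delta^2$. By (11) and independence,

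$$\operatorname{Var}\mathcal N(h_l)\le n_0^{-1}E\{h_l^2(\tilde Y-f^*)^2\}+\operatorname{Var}\int e_{h_l}^\top\hat\beta\le CV/n.$$

Substitution in (12) proves the lemma. ∎

**Lemma 2** Under (C1)-(C4), the estimator (8) satisfies (11) with $\tau\Delta\le C\rho$ and $V=Cn^{\sum_ky_k}$.

**Proof of Lemma 2.** Put $A=I-T$, so that $\sup_u\|A(u)\|_{\rm op}\le C\tau$. The partitions are nested, so $\Pi_k\hat\beta_{k+1}=\hat\beta_{k+1}$ and

$$E(\hat\beta_k\mid\hat\beta_{k+1})=\Pi_k\beta+\Pi_k\{A(\hat\beta_{k+1}-\beta)\}.\tag{13}$$

Thus $\Delta_k=\|E\hat\beta_k-\beta\|_\infty$ satisfies $\Delta_k\le CJ_k^{-s/d}+C\tau\Delta_{k+1}$. Since $D$ is fixed, (7) gives

$$\tau\Delta_1\le C\sum_{k=1}^D\tau^kJ_k^{-s/d}+C\tau^{D+1}\le C\rho.$$

Let $V_k=1+\sup_uE|\hat\beta_k(u)|^2$. The conditional mean (13) has pointwise second moment at most $CV_{k+1}$. The expected conditional variance is at most

$$Cn_0^{-1}V_{k+1}\int\kappa_k(u,u')^2\operatorname{tr}\Gamma(u')\,du'\le C(J_k/n)V_{k+1}.$$

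Hence $V_k\le C(J_k/n)V_{k+1}$, and every $V_k$ is at most $Cn^{\sum_jy_j}$. The same decomposition gives

$$\operatorname{Var}\int e^\top\hat\beta_k\le\frac{CV_{k+1}}n\|\Pi_ke\|_2^2+\operatorname{Var}\int(A^\top\Pi_ke)^\top\hat\beta_{k+1}.$$

Induction on $k$ proves the last part of (11). ∎

**Lemma 3** Under (C1)-(C4) with $p=1$ and $s\le1$, the estimator of (10) satisfies (11) with $\tau\Delta\le C\rho$ and $V=Cn^{\max_k(ky_k+y_{k+1})}$.

**Proof of Lemma 3.** Here $\Pi_k$ averages over cubes, and $R_k/T_k$ is a positively weighted average of $\beta$ over a cube. Therefore

$$|R_k/T_k-\beta|\le CJ_k^{-s/d},\qquad |R_kT_{k+1}-R_{k+1}T_k|\le CJ_{k+1}^{-s/d}.$$

We have the identity

$$\frac{R_1}{T_1}=\frac{R_D}{1-A_D}+\sum_{k=1}^{D-1}\frac{R_kT_{k+1}-R_{k+1}T_k}{(1-A_k)(1-A_{k+1})},$$

and (10) truncates its geometric series. Since $|A_k|\le C\tau$, (7) gives

$$\tau|\tilde\beta-\beta|\le C\Big(\tau J_1^{-s/d}+\tau^{D+1}+\sum_{k=1}^{D-1}\tau^{k+1}J_{k+1}^{-s/d}\Big)\le C\rho.$$

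An estimated factor of level $k$ has bounded mean, and its covariance function is bounded by

$$c_k(u,u')=Cn^{-1}\big(1+J_k\mathbf 1\{u,u'\text{ share a cube of level }k\}\big).$$

Its second moment is thus at most $Cn^{y_k}$. The factors of a monomial are independent. So a monomial in the $k$th summand has second moment at most

$$Cn^{(1+i)y_k+(1+j)y_{k+1}}\le Cn^{ky_k+y_{k+1}}.$$

The monomials in the first sum of (10) have bounded second moments, since $y_D=0$.

By telescoping the product of second moments, the covariance function of each monomial is bounded by $CV\sum_kc_k(u,u')$. Each $c_k$ is symmetric with $\sup_u\int c_k(u,u')\,du'\le C/n$. The inequality $2|e(u)e(u')|\le e(u)^2+e(u')^2$ now gives the last part of (11), after enlarging the constant in $V$. ∎

We turn to the lower bounds. Let $U$ be uniform and independent of $X$, where

$$X_1=1,\qquad EXX^\top=I,\qquad |X|^2=p,\tag{14}$$

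and $X_1$ denotes the first coordinate. Take $\Gamma_0=I$ and $\pi_0=1/2$. Write $z=(x,u)$ and $z_i=(x_i,u_i)$.

We say that $G(z_1,\dots,z_N)$ has *mass* at most $H$ if $G=\int\prod_i\varphi_i(z_i)\,d\nu$, with $|\varphi_i|\le1$ and a signed measure $\nu$ of total variation at most $H$. We say that $F(z;z_1,\dots,z_N)$ has *cost* at most $H$ if

$$F=\int x^\top\theta\,\cos(\xi^\top u+\phi)\prod_{i=1}^N\varphi_i(z_i)\,d\nu,\qquad\int(1+|\xi|)^s\,d|\nu|\le H,\tag{15}$$

with $|\theta|\le1$ and $|\varphi_i|\le1$. These representations must hold at every point. Mass and cost are subadditive, and multiplication by a function of mass $H$ multiplies either by at most $H$.

Fix an even $\chi\in C^\infty(\mathbb R^d)$ with $0\le\chi\le1$, equal to one on $\{|t|\le1\}$ and zero on $\{|t|\ge2\}$. It is a cosine integral with a rapidly decreasing density. The addition formulas give two facts, uniformly in $\lambda>0$.

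- The function $\chi(\lambda(u_i-u_j))$ has mass at most $C$.
- A product of boundedly many factors $\chi(\lambda(u-u_i))$, multiplied by $x^\top\theta$ with $|\theta|\le1$, has cost at most $C(1+\lambda^s)$. By (14), this includes $x^\top\theta=1$.

Put $\lambda_k=n^{y_k/d}$. Whenever $y_k>0$,

$$\rho\,n^{s/d}\lambda_k^s=\tau^k.\tag{16}$$

**Lemma 4** Let $r\le1-b$, and let $K\ge1$ satisfy $y_K(r)>0$. Put $F_0=1$ and $F_N=0$ for $N>K$. For $1\le N\le K$, suppose that $F_N(z;z_1,\dots,z_N)$ is symmetric in $z_1,\dots,z_N$ and has cost at most $C\lambda_N^s$. Define

$$S_N(z;z_1,\dots,z_N)=F_N(z;z_1,\dots,z_N)+F_{N+1}(z;z,z_1,\dots,z_N).$$

If, for independent arguments distributed as $Z$,

$$\sum_{N=0}^KES_N^2\le Cn^{r+b-1},\tag{17}$$

then $\mathcal R_n(p)\ge c\rho^2$.

**Proof of Lemma 4.** *Step 1: local functions.* Divide $[0,1]^d$ into $n'=\lceil n^{1/d}\rceil^d$ equal cells. Within a cell, let $u\in[0,1]^d$ denote the rescaled coordinate. Fix a nonzero smooth $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)^d$. Let $\mathcal G$ consist of the functions

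$$g(z)=c_0n^{-s/d}(1+|\xi|)^{-s}\,\psi(u)\,x^\top\theta\cos(\xi^\top u+\phi),\qquad|\theta|\le1.$$

In the original coordinates, the derivatives of order $j$ of the corresponding coefficient function are bounded by $Cc_0\{n^{1/d}(1+|\xi|)\}^{j-s}$. So, for small $c_0$, any choice of one member of $\mathcal G$ per cell gives a $\beta$ satisfying (C2). We may also assume $|g|\le n^{-s/d}/2$.

*Step 2: a prior with prescribed moments.* Fix an integer $Q>K$ with $Q\min(a,s/d)\ge1$, and let $\eta>0$ be a small constant. We construct a random pair $(g,v)$, with $g\in\mathcal G$ and $|v|\le\tau$, such that

$$E\Big\{g(z)\prod_{i=1}^Nv(z_i)\Big\}=\eta\rho\,\psi(u)F_N(z;z_1,\dots,z_N),\qquad0\le N\le Q.\tag{18}$$

In addition, every joint moment with exactly $l$ factors $g$ will vanish for odd $l\in[3,Q]$.

By (15) and (16), for $0\le N\le K$ the right side of (18) is an integral of products $g(z)\prod_i\varphi_i(z_i)$, with $g\in\mathcal G$, against a signed measure of total variation at most $C\eta\tau^N$. For $N=0$ we use $\rho n^{s/d}\le1$. For $N\ge1$, symmetry allows us to replace $\prod_i\varphi_i(z_i)$ by its average over permutations. This average equals

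$$\frac{N^N}{N!}E_\varsigma\Big\{\varsigma_1\cdots\varsigma_N\prod_{i=1}^N\bar\varphi(z_i)\Big\},\qquad\bar\varphi=\frac1N\sum_j\varsigma_j\varphi_j,$$

for independent random signs $\varsigma_j$. Put $v=\tau\bar\varphi$, or $v=0$ if $N=0$. The right side of (18) becomes $\int g(z)\prod_iv(z_i)\,d\nu_N$, where $\nu_N$ has total variation at most $C\eta$.

By inverting a Vandermonde matrix, choose finitely supported signed measures $\varpi_N$ on $[-1,1]$ with

$$\int t^j\,d\varpi_N=\mathbf 1\{j=N\},\qquad0\le j\le Q.$$

Let $\Xi$ be the disjoint sum over $N\le K$ of the measures $d\nu_N(g,v)\,d\varpi_N(t)\,d\varpi_1(t')$. Under $\Xi$, the pair $(t'g,tv)$ has all the required moments. The total variation of $\Xi$ is at most $C\eta\le1$.

Now draw from $|\Xi|$, multiply $t'g$ by the sign of $\Xi$, and put the remaining probability on $(0,0)$. This preserves every moment with an odd number of factors $g$, and so gives the required law.

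*Step 3: indistinguishability.* Form $m$ disjoint blocks of $\lfloor n'/m\rfloor$ cells, with independent random signs $\sigma_1,\dots,\sigma_m$. In each cell of block $j$, draw an independent pair $(g,v)$ and set

$$\mu=\sigma_jg,\qquad\pi=(1+v)/2.$$

In unused cells set $\mu=0$ and $\pi=1/2$. Let $Y\in\{-1,1\}$ have conditional mean $\mu$. Every realization satisfies (C1)-(C4).

Condition on the covariates, and consider a cell with $\ell$ observations and sign $\sigma$. Put $o_i=\delta_iY_i$. Use as reference the product law that gives probabilities $1/2,1/4,1/4$ to $0,1,-1$. The mixture density of the cell is

$$p_\sigma=E\prod_{i=1}^\ell\big[1+(2o_i^2-1)v(z_i)+\sigma o_i\{1+v(z_i)\}g(z_i)\big]\ge4^{-\ell}.$$

Expand the product into $3^\ell$ terms. Their contributions to $p_+-p_-$ are as follows.

- Terms with an even number of factors $g$ cancel.
- Terms with an odd number $l\in[3,Q]$ of factors $g$ have mean zero.
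- A term with one factor $(1+v)g$ and $N<Q$ further factors $v$ has mean at most $\eta\rho|S_N|$ in absolute value, by (18). Here $S_N$ is evaluated at distinct observations, and it vanishes for $N>K$.
- Every other term is at most $\max(\tau,n^{-s/d})^Q\le1/n$ in absolute value.

We bound the Kullback-Leibler divergence by the chi-squared divergence. Given $\ell$, its mean over the covariates of the cell is at most

$$4\cdot36^\ell\Big(\eta^2\rho^2\sum_NES_N^2+n^{-2}\Big).$$

The count $\ell$ is binomial with mean at most one, so $E36^\ell\le C$. Given the covariates and signs, the cells are independent. By (17), two data laws that differ in a single $\sigma_j$ therefore have divergence at most $C\eta^2+C/n$. This is below $1/2$ for small $\eta$. By Pinsker's inequality, every estimator of $\sigma_j$ errs with probability at least $1/4$.

*Step 4: the regret.* Let $f_{(j)}$ equal $\eta\rho\psi$ on each cell of block $j$ and zero elsewhere. Then $\|f_{(j)}\|^2\asymp\eta^2\rho^2/m$. Take the functions $\sum_j\pm f_{(j)}$ as candidates. They satisfy (C5), and their averages are the functions $\sum_jt_jf_{(j)}$ with $|t_j|\le1$.

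By (18) with $N=0$,

$$\langle\mu,f_{(j)}\rangle=\sigma_j\|f_{(j)}\|^2(1+\zeta_j),$$

where $\zeta_j$ is an average of $\lfloor n'/m\rfloor$ independent centered variables. Since $r\le1-b$,

$$E\zeta_j^2\le\frac{Cm}n\cdot\frac{n^{-\gamma}}{\eta^2\rho^2}\to0.$$

If a rule returns $\hat t$, comparison with the average $t=\sigma$ shows that its excess loss is at least

$$\sum_j\|f_{(j)}\|^2\big\{(\hat t_j-\sigma_j)^2-4|\zeta_j|\big\}.$$

Step 3 gives $E(\hat t_j-\sigma_j)^2\ge1/4$. The Bayes regret, and hence the minimax regret, is at least $c\rho^2$. ∎

**Lemma 5** Let $r=r_1<1-b$. For every design satisfying (14), kernels as in Lemma 4 exist.

**Proof of Lemma 5.** Let $k$ maximize $ky_k+y_{k+1}$. The maximum is $1-b-r>0$, so $y_k>0$. Define

$$\Phi(u_0,\dots,u_k)=\prod_{0\le i<j\le k}\chi(\lambda_k(u_i-u_j)),$$

and, for $0\le N\le k$,

$$F_N=(-1)^N\Phi(u,\dots,u,u_1,\dots,u_N).$$

Then $F_0=1$ and $S_N=0$ for $N<k$. For $1\le N\le k$, the cost of $F_N$ is at most $C\lambda_k^s\le C\lambda_N^s$.

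If $y_{k+1}=0$, take $K=k$. Then $ES_k^2=EF_k^2\le C\lambda_k^{-kd}$, which is (17).

If $y_{k+1}>0$, take $K=k+1$ and

$$F_{k+1}=(-1)^{k+1}\Phi(u_1,\dots,u_{k+1})\prod_{i=1}^{k+1}\chi(\lambda_{k+1}(u-u_i)).$$

The factor $\Phi$ no longer involves $u$, so the cost is at most $C\lambda_{k+1}^s$. If $\Phi(u,u_1,\dots,u_k)\ne0$, then $|u-u_i|\le2/\lambda_k\le1/\lambda_{k+1}$ for large $n$. Consequently $S_k=0$. Finally,

$$ES_{k+1}^2=EF_{k+1}^2\le C\lambda_k^{-kd}\lambda_{k+1}^{-d}=Cn^{r+b-1}.\qquad∎$$

**Lemma 6** Let $r=r_\infty<1-b$. There is a finite $p_0$ such that, for every $p\ge p_0$, kernels as in Lemma 4 exist for a design satisfying (14) that does not depend on $n$.

**Proof of Lemma 6.** Let $K\ge1$ be the number of positive $y_k$. Let $w$ be uniform on the unit sphere of $\mathbb R^{q+1}$, with $q$ chosen below. Let $X$ list an orthonormal basis, starting with $1$, of the polynomials in $w$ of degree at most $K$. Let $p_0$ be the size of this basis. Rotation invariance gives $|X|^2=p_0$. For $p>p_0$, append independent random signs. Then (14) holds and $w$ is a function of $X$.

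We need two facts. For independent $w$ and $w'$, the beta integral gives

$$E(w^\top w')^{2l}\le C_q(1+l)^{-q/2}.\tag{19}$$

Also, $(w_i^\top w_j)^l$ has mass at most $\sinh(\pi/2)$ for every $l\ge0$. Indeed, for unit vectors $e,e'$ and a standard Gaussian vector $G$, Grothendieck's identity states that

$$e^\top e'=\sin\Big[\frac\pi2E\{\operatorname{sgn}(G^\top e)\operatorname{sgn}(G^\top e')\}\Big].$$

Apply it to $w_i^{\otimes l}$ and $w_j^{\otimes l}$, and expand the sine in its power series.

*Definition of the kernels.* Put

$$\alpha=(K^2+2)/s,\qquad L_0=\lceil\lambda_K^{s/K^2}\rceil.$$

Let $\mathbf l=(l_{ij})_{1\le i<j\le N}$ range over arrays with entries in $\{0,\dots,L_0-1\}$. Set $\Lambda_1=1$ and $\Lambda_j=1+\max_{i<i'\le j}l_{ii'}$. For $N\le K$, define

$$H_{N,\mathbf l}(z_1,\dots,z_{N+1})=\prod_{j=1}^N\Big[\chi\big(\lambda_j\Lambda_j^{-\alpha}(u_{j+1}-u_j)\big)\prod_{i<j}(1-w_{j+1}^\top w_i)(w_j^\top w_i)^{l_{ij}}\Big].$$

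Let $H_N=\sum_{\mathbf l}H_{N,\mathbf l}$, with $H_0=1$, and

$$F_N(z;z_1,\dots,z_N)=(-1)^N\sum_{\iota}H_N(z_{\iota(1)},\dots,z_{\iota(N)},z),$$

where $\iota$ ranges over the permutations of $\{1,\dots,N\}$.

*Cost.* In $H_{N,\mathbf l}(z_1,\dots,z_N,z)$, the factors that do not involve $z$ have total mass at most $C$, uniformly in $\mathbf l$. The remaining factor is

$$\chi\big(\lambda_N\Lambda_N^{-\alpha}(u-u_N)\big)\prod_{i<N}(1-w^\top w_i).$$

Expand the last product in monomials of $w$. Each monomial equals $x^\top\theta$ for some $|\theta|\le1$. So $H_{N,\mathbf l}$ has cost at most $C(1+\lambda_N^s\Lambda_N^{-\alpha s})$. There are at most $L_0^{K^2}$ arrays, and at most $t^{K^2}$ of them have $\Lambda_N=t$. The cost of $F_N$ is therefore at most

$$CL_0^{K^2}+C\lambda_N^s\sum_{t\ge1}t^{-2}\le C\lambda_N^s.$$

*Cancellation.* Let $N<K$. If the last argument of $H_{N+1}(z_1,\dots,z_{N+1},\cdot)$ is $z_i$ with $i\le N$, the value is zero, because it contains the factor $1-w_i^\top w_i$. If the last argument is $z_{N+1}$, the last factor $\chi$ equals one. Summing the geometric series in $l_{1,N+1},\dots,l_{N,N+1}$ then gives

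$$H_{N+1}(z_1,\dots,z_{N+1},z_{N+1})=H_N(z_1,\dots,z_{N+1})\prod_{i\le N}\{1-(w_{N+1}^\top w_i)^{L_0}\}.$$

Thus only the permutations that put $z$ last contribute to $F_{N+1}(z;z,z_1,\dots,z_N)$, and

$$S_N=F_N\Big[1-\prod_{i\le N}\{1-(w^\top w_i)^{L_0}\}\Big].$$

Since $|F_N|\le CL_0^{K^2}$, (19) yields

$$ES_N^2\le CL_0^{2K^2-q/2},\qquad N<K.\tag{20}$$

*The last kernel.* Integrate $H_{K,\mathbf l}^2$ successively in $u_{K+1},\dots,u_2$. If $K\ge2$, also apply (19) to a pair with the largest $l_{ij}$. This gives

$$EH_{K,\mathbf l}^2\le C\Lambda_K^{\alpha dK-q/2}\prod_{j=1}^K\lambda_j^{-d}.$$

Since $S_K=F_K$, Minkowski's inequality gives

$$(ES_K^2)^{1/2}\le C\prod_{j=1}^K\lambda_j^{-d/2}\sum_{t\ge1}t^{K^2+\alpha dK/2-q/4}.\tag{21}$$

Now $L_0$ is at least a positive power of $n$, and neither that power nor $\alpha$ depends on $q$. Choose $q$ so large that the series in (21) converges and the bound in (20) is at most $C/n$. By (4),

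$$\prod_{j=1}^K\lambda_j^{-d}=n^{r+b-1}\ge1/n.$$

This proves (17). ∎

**Proof of Theorem 1.** By (4), the quantities $V$ in Lemmas 2 and 3 are both of the form $Cn^{1-b-r}$, with $r=r_\infty$ and $r=r_1$ respectively. Hence $mV/n\le C\rho^2$. Since $\tau\Delta\le C\rho$, Lemma 1 gives both statements. ∎

**Proof of Theorem 2.** If the relevant exponent $r$ is below $1-b$, combine Lemma 4 with Lemma 5 or Lemma 6. For Lemma 5, an intercept followed by independent random signs satisfies (14).

If $r=1-b$, use $\lceil m^{1/d}\rceil^d$ cells, and let each of the $m$ blocks be a single cell. Define $f_{(j)}$ as in Step 4 of Lemma 4, and put $v=0$ and $\mu=\sum_j\sigma_jf_{(j)}$. The Hölder norm is at most $C\eta\rho m^{s/d}\le C\eta$, because $b\le1/(1+\gamma)$. Changing one sign gives divergence at most $C\eta^2n\rho^2/m\le C\eta^2$. For small $\eta$, Step 4 applies with $\zeta_j=0$. ∎

**Proof of Corollary 1.** Each exponent equals $1-b$ exactly when $y_1(1-b)=0$, which proves (i).

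The sequence $y_k$ decreases strictly while it is positive. Hence $\max_k(ky_k+y_{k+1})\le\sum_ky_k$, with equality exactly when $y_3=0$. So $r_\infty\le r_1$, with equality exactly when $r_\infty\le\gamma+6a$. By (4), this is equivalent to

$$\gamma+6a+6a/\gamma\ge1-b,$$

which is the inequality in (ii). Finally,

$$\frac{\gamma(1-\gamma)}{6(1+\gamma)}\le\frac{3-2\sqrt2}6<0.03.$$

Theorems 1 and 2 now give (ii) and (iii). ∎

**Proof of Corollary 2.** The calculation of $\mathcal N(h)$ in Lemma 1, with $h=1$ and $f^*=0$, shows that $P_0\tilde Y$ has bias at most $C\tau\Delta$ and variance at most $CV/n$. This gives the upper bounds.

For the lower bounds take $m=1$. The variance calculation in Step 4 of Lemma 4 shows that, under the prior,

$$E(Y)=\sigma_1\eta\rho\Big(\int\psi\Big)\{1+o_p(1)\}.$$

The sign of any estimator differs from $\sigma_1$ with probability at least $1/4$. Its mean squared error is therefore at least $c\rho^2$. ∎

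**Proof of Theorem 3.** For every $a>0$ and large $n$, the class contains the one with accuracy $n^{-a}$. By (6), $r_1\to\min(1-b,\gamma)$ as $a\downarrow0$. Theorem 2(i) gives the lower bound.

For the upper bound, use two folds. On $I_1$, let $\hat\beta$ be the complete-case least squares fit by piecewise polynomials of degree at most $\lceil s\rceil-1$ on $J\asymp n/(C_1\log n)$ equal cubes. In a Lebesgue-orthonormal basis, the population Gram matrix of each cube has fixed size and eigenvalues in an interval $[c,C]$.

Each empirical entry averages terms whose size and variance are at most $CJ$. For large $C_1$, Bernstein's inequality and a union bound show that all empirical Gram matrices have eigenvalues in $[c/2,2C]$ with probability at least $1-1/n$.

On this event, condition on the covariates and indicators in $I_1$. The Taylor remainder changes the coefficient vector of each cube by at most $CJ^{-1/2-s/d}$. The full coefficient vector has covariance at most $(C/n)I$. Thus (11) holds conditionally, with $\Delta=CJ^{-s/d}$ and $V=C$, and Lemma 1 applies. Off this event the excess loss is bounded, which contributes at most $C/n$. ∎

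## 6. Conclusions

In this paper, we quantified the cost of an inexact selection probability for model averaging in varying-coefficient models. Under (C1)-(C5), the complete-data rate $m/n$ is attainable exactly when $2s/d+2a\ge1-b$. Below this threshold, the criterion (9) attains the best exponent that is valid for all $p$. For $p=1$ and $s\le1$, a second criterion is minimax and can be polynomially better.

Some questions remain. In the range of Corollary 1(iii), we only know that the regret lies between the orders $n^{-r_1}$ and $n^{-r_\infty}$ when $1<p<p_0$, or when $p=1$ and $s>1$. Our $p_0$ is large, and the corresponding lower bound uses polynomial covariates, so other designs may allow faster rates. The procedures also use $s$, $a$ and a separate training sample. Adapting to these parameters, and obtaining the same rates with leave-one-out candidates, are left for future work.
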